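# Linear differential equations with no computable Gaussian Process prior: the limits of ghost tasking

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Process priors that solve a linear system of differential equations exactly can be constructed by algorithm if the system is parametrizable or has constant coefficients. For other systems with polynomial coefficients, ghost tasking enforces the equations at finitely many points. We prove that, in general, this approximation can neither be avoided nor be given a computable error bound.

We construct one homogeneous linear equation in two variables, with polynomial coefficients over $\mathbb Q$, that has an infinite-dimensional space of entire solutions but no nonzero computable solution on the closed unit disc. Hence its only computable exact prior is zero. We also show that the existence of a nonzero smooth solution of such an equation is a $\Sigma^1_1$-complete problem. This gives an equation for which every computable prior with smooth paths collapses to zero under ghost conditioning, while Matérn priors retain all smooth solutions. Both results follow from a universality theorem: any computably enumerable set of linear constraints can be realized by a single linear differential equation in the plane.

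## 1. Introduction

A Gaussian Process (GP) encodes a differential equation as a hard constraint if all its realizations are solutions. Such a prior is most useful if it reaches every solution and if its kernel can be derived from the equation by an algorithm. We ask whether this is possible for all linear equations with polynomial coefficients. We also ask how well such a prior can be approximated by conditioning at finitely many points, and for which base kernels.

### 1.1 Related Work

Algorithmic constructions of exact priors began with parametrizable systems [2, 3]. They were extended to all ordinary [4] and all partial [5] differential systems with constant coefficients.

For variable coefficients, Moser, Albert and Ranftl [1] introduced ghost tasking. It makes a full row-rank system parametrizable by adding at most two outputs, which are then conditioned to vanish. The method of Raissi et al. [6] is the case of one added output per equation. The proof of Stafford's conjecture by Albert, Moser and Philipp [7] lowers the number of ghost tasks to one for polynomial coefficients.

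These results settle the algebraic step. The conditioning step uses finitely many points, and [1] supports it by experiments. Conditioning on linear operator equations is treated in [8], and drawbacks of analytic kernels are discussed in [9].

The closest negative results are due to Denef and Lipshitz [10]. From Hilbert's tenth problem they deduced that solvability of linear partial differential equations in formal power series is undecidable, and that a solvable system can lack computable power series solutions. This method uses one independent variable for each Diophantine unknown. Pour-El and Richards [11] found a nonlinear ordinary equation with a computable continuous right-hand side and no computable solution. Uncomputable conditional distributions are constructed in [12], and universality of nonlinear difference equations is studied in [13].

We borrow three ideas. Register machines are encoded by maps on arithmetic progressions, following Minsky [14] and Conway [15]. Such maps are turned into equations for generating functions, as Berg and Meinardus [16] did for the Collatz map. Lastly, high undecidability is obtained by forcing an event to recur infinitely often, as in Harel's work on dominoes [17]. In our setting the recurrence is forced by smoothness.

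### 1.2 Contribution

Our results hold in two variables, both for square systems of full row rank and for single scalar equations.

1. **Universality** (Theorem 3.5). Every computably enumerable set of linear constraints on sequences is realized by a differential equation.
2. **No exact prior** (Theorem 4.1). There is an equation with infinitely many independent entire solutions for which every nonzero solution is uncomputable. As a system, it differs from one with constant coefficients only by a linear term of order zero. The algorithms of [4, 5] therefore have no extension to all such systems.
3. **No error bound** (Theorem 4.2). For one fixed equation, ghost conditioning either collapses to zero or needs a number of points that exceeds every computable bound. This holds for every ghost column and every placement of the points.
4. **No smooth prior** (Theorem 4.3). The existence of a nonzero smooth solution is $\Sigma^1_1$-complete. For one fixed equation with nonzero smooth solutions, no finite number of nested limits of algorithms yields a nonzero exact prior with smooth paths.

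To our knowledge these statements are new.

Section 2 collects the background. Section 3 proves the universality theorem, and Section 4 applies it to Gaussian Processes. Section 5 discusses the scope of the results.

## 2. Background

### 2.1 Operators and solutions

We write $\mathbb N=\{0,1,\dots\}$. Let $D=A_2(\mathbb Q)$ be the ring of differential operators in $x,y$ with polynomial coefficients over $\mathbb Q$, and let $\Omega$ be the closed unit disc. For $R\in D^{p\times p}$ and $\operatorname{ord}R\le r\le\infty$ we put
$$\operatorname{Sol}^r(R)=\{\xi\in C^r(\Omega,\mathbb R^p):R\xi=0\}.$$
We call $R$ *triangular* if it is lower triangular with nonzero diagonal entries. Such a matrix has full row rank, and the module $D^{1\times p}/D^{1\times p}R$ is torsion.

**Theorem 2.1** ([7]). *Every finitely generated torsion module over a Weyl algebra in characteristic zero is cyclic.*

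The result is stated in [7] for right modules, and transposition gives it for left modules. We use it only to pass from systems to scalar equations.

### 2.2 Some computability theory

The *moments* of a function $\xi$ are the numbers $\int_\Omega\xi_i\,x^jy^k$. The moments of a kernel on $\Omega\times\Omega$ are defined in the same way. We call a function or kernel *computable* if one algorithm approximates each of its moments to any requested precision.

This is a weak requirement. It holds for every Lipschitz function whose values at rational points can be approximated by an algorithm.

A *tree* is a set of finite strings of natural numbers that is closed under prefixes. A set of integers is $\Sigma^1_1$ if membership means that some sequence of integers satisfies an arithmetical condition. The *hyperarithmetic* sets contain the computable sets and are closed under relative computation and under passing to the relative halting problem. In particular, they contain everything obtained from an algorithm by finitely many nested limits. No $\Sigma^1_1$-complete set is hyperarithmetic.

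**Theorem 2.2** (Kleene, see [18, Chapters 7 and 16]).

1. *There are disjoint computably enumerable sets $A,B\subset\mathbb N$ such that no decidable set contains $A$ and is disjoint from $B$.*
2. *It is $\Sigma^1_1$-complete to decide whether a primitive recursive tree has an infinite path.*
3. *Some primitive recursive tree has an infinite path but no hyperarithmetic one.*

### 2.3 Ghost priors

We use standard facts on Gaussian measures in separable Banach spaces [19]. An *exact prior* for $R$ is a centered GP whose paths lie in $\operatorname{Sol}^r(R)$. Centering loses nothing, because the mean of a GP with paths in $\operatorname{Sol}^r(R)$ is itself a solution.

**Lemma 2.3.** *If $\xi$ is a nonzero exact prior with covariance $K$, then $\operatorname{Sol}^r(R)$ contains a function $u\ne0$ whose moments are the moments of $K$ with the second index fixed.*

*Proof.* Some moment $Z$ of $\xi$ has positive variance. Take $u=\mathbb E[Z\xi]$. By Fernique's theorem this is a Bochner integral in $C^s(\Omega)$ for every finite $s\le r$, so $Ru=0$. The moment of $u$ corresponding to $Z$ is $\mathbb EZ^2>0$. ∎

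A *ghost prior* for $R$ is a centered GP $(\xi,\gamma)$ with $C^r$ paths such that $R\xi=\Lambda\gamma$, in the sense of distributions, for some matrix $\Lambda$ over $D$. This covers the projective and torsion-free variants of [1], as well as [3] and [6]. We call a ghost prior *implementable* if its covariance has a computable modulus of continuity and can be evaluated to any precision at rational points.

For a finite list $X$ of points, let $K_{X,\sigma}$ be the covariance of $\xi$ after $\gamma$ is observed on $X$ with independent Gaussian noise of variance $\sigma^2$. Conditioning $\gamma$ to vanish everywhere gives the process
$$\xi_\infty=\xi-\mathbb E[\xi\mid\gamma],$$
whose covariance we denote by $K_\infty$. The total variance of a kernel is
$$\tau(K)=\int_\Omega\operatorname{tr}K(\mathbf x,\mathbf x)\,d\mathbf x .$$

We say that a ghost prior is *projective with base kernel $k_0$* if:

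- $P=(R\ \ {-\Lambda})$ has a right inverse over $D$;
- $(\xi,\gamma)=Qg$, where the columns of $Q$ generate the null space of $P$ over $D$;
- the components of $g$ are independent GPs with a sufficiently smooth kernel $k_0$.

Such priors always exist, for example with $\Lambda=\mathbb I$.

**Proposition 2.4.** *Let $(\xi,\gamma)$ be a ghost prior.*

1. *$\xi_\infty$ is an exact prior.*
2. *$K_{X,\sigma}-K_\infty$ is positive semidefinite. If $X_N$ lists the first $N$ points of a dense sequence, then $\tau(K_{X_N,2^{-N}})\to\tau(K_\infty)$.*
3. *Let the prior be projective, and let $\mathcal F$ be a $D$-module of smooth functions contained in the reproducing kernel Hilbert space of $k_0$. Then every solution in $\mathcal F^p$ lies in the support of $\xi_\infty$.*

*Proof.* (1) We have $R\xi_\infty=\Lambda\gamma-\mathbb E[\Lambda\gamma\mid\gamma]=0$.

(2) The observations are functions of $\gamma$ and of independent noise, which gives the first claim. Each variable $\mathbb E[\xi_i(\mathbf x)\mid\gamma]$ is an $L^2$ limit of finite combinations of values of $\gamma$ on the dense sequence. In any fixed combination the noise tends to zero. Hence the conditional variances converge pointwise, and dominated convergence applies.

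(3) Let $PS=\mathbb I$. Since $P(\mathbb I-SP)=0$, we have $\mathbb I-SP=QT$ for some matrix $T$ over $D$. For a solution $u\in\mathcal F^p$ this gives $(u,0)=Qh$, where $h=T(u,0)$ has entries in $\mathcal F$.

Thus $h=\mathbb E[Zg]$ for some $Z$ in the closed linear span of $g$. Then $\mathbb E[Z\gamma]=0$, so $Z$ is independent of $\gamma$, and $u=\mathbb E[Z\xi]=\mathbb E[Z\xi_\infty]$. Therefore $u$ lies in the Cameron–Martin space of $\xi_\infty$, which is contained in the support. ∎

The Hilbert space of a Matérn kernel is a Sobolev space, so we may take $\mathcal F=C^\infty(\Omega)$. Projective ghost tasking with a Matérn kernel therefore always converges to an exact prior that reaches all smooth solutions.

## 3. Universality of linear differential equations

A *constraint* is a linear form $\sum_jc_ja_j$ on real sequences $(a_j)_{j\in\mathbb N}$ with finitely many nonzero integer coefficients. For a set $\mathcal C$ of constraints, let $\mathcal V(\mathcal C)$ be their common kernel, and put
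$$\mathcal V_\infty(\mathcal C)=\Big\{a\in\mathcal V(\mathcal C):\ \sup_j2^{Mj}|a_j|<\infty\text{ for all }M\in\mathbb N\Big\}.$$
We first replace a computably enumerable $\mathcal C$ by finitely many relations on arithmetic progressions. We then turn these into a triangular system, and the system into one equation.

### 3.1 From constraints to rules

Consider finitely many unknown real sequences $F(N)$, indexed by $N\ge1$. A *rule* is a condition
$$\sum_i\lambda_iF_i(\kappa_in+b_i)=0\quad\text{for all }n\in\mathbb N,\tag{1}$$
with a finite sum, $\lambda_i\in\mathbb Q$, and integers $1\le b_i\le\kappa_i$. An *Euler relation* is a condition $N\tilde F(N)=F(N)$ for all $N\ge1$.

**Lemma 3.1.** *Let $t:\mathbb N\to\mathbb N$, $J:\mathbb N^2\to\mathbb N$ and $\varepsilon:\mathbb N^2\to\{-1,0,1\}$ be primitive recursive, and put*
$$\ell_k(a)=2^{-t(k)}\sum_{0\le\rho<2^{t(k)}}\varepsilon(k,\rho)\,a_{J(k,\rho)} .$$
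*One can compute an even integer $\Pi$ and finitely many rules in sequences $f,U_1,\dots,U_S$ with the following properties.*

1. *For every $f$ the rules have exactly one solution $(U_s)$, and $\sup|U_s|\le\sup|f|$.*
2. *If $N=2^km$ with $m$ coprime to $\Pi$, then $U_1(N)=\ell_k\big((f(2^jm))_{j\in\mathbb N}\big)$. For all other $N$, $U_1(N)=0$.*

*Proof.* We use machines with registers $r_1,\dots,r_d\in\mathbb N$ and four kinds of instruction:

- increment a register;
- increment a register with probability $1/2$;
- test a register, decrement it if it is positive, and branch on the outcome;
- stop with a sign in $\{-1,0,1\}$.

A *loop program* is built from the first two kinds by concatenation and by loops "while $r_i>0$, decrement $r_i$ and run a body". The body must be a loop program that does not alter $r_i$.

Such programs can clear and copy registers, so they compute all primitive recursive functions [20]. By induction on their structure, they terminate on every branch when started at any instruction with any register contents.

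Our machine has three parts.

(i) It tests $r_2,\dots,r_d$ and stops with sign $0$ if one of them is positive.

(ii) A loop program reads $k=r_1$ and computes $t(k)$. It draws $\rho$ uniformly from $\{0,\dots,2^{t(k)}-1\}$ by $t(k)$ rounds of doubling and random incrementing. It then puts $J(k,\rho)$ in $r_1$, puts the truth values of $\varepsilon(k,\rho)=1$ and $\varepsilon(k,\rho)=-1$ in $r_2$ and $r_3$, and clears the other registers.

(iii) It tests $r_2$ and $r_3$, which clears them, and stops with sign $\varepsilon(k,\rho)$.

Number the instructions $1,\dots,S$, beginning with the initial one. Let $p_1=2,p_2,\dots,p_d$ be the first $d$ primes and $\Pi$ their product. An integer $N=m\prod_ip_i^{r_i}$, with $m$ coprime to $\Pi$, encodes the registers.

To an instruction $s$ that acts on $r_i$ and has successor $s'$ we attach the following equations. For a test, $s''$ is the successor when $r_i=0$. For a stop, $e_s$ is the sign.
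$$\begin{aligned}
\text{increment:}\quad&U_s(N)=U_{s'}(p_iN),\\
\text{random increment:}\quad&U_s(N)=\tfrac12U_{s'}(N)+\tfrac12U_{s'}(p_iN),\\
\text{test:}\quad&U_s(p_iN)=U_{s'}(N),\qquad U_s(N)=U_{s''}(N)\ \text{ if }p_i\nmid N,\\
\text{stop:}\quad&U_s(N)=e_sf(N).
\end{aligned}$$
These amount to finitely many rules, and each pair $(s,N)$ occurs exactly once on a left-hand side.

The computation tree of any configuration branches finitely and has no infinite branch, so it is finite. Hence the rules have a unique solution: $U_s(N)$ is the expected value of $e\,f(N_{\rm end})$ for the run started at $(s,N)$, where $e$ is the final sign and $N_{\rm end}$ the final integer. This proves (1). No instruction changes $m$, and (2) follows from (i)–(iii). ∎

**Lemma 3.2.** *From a program that enumerates $\mathcal C$ one can compute a finite set $\mathcal S$, consisting of rules and one Euler relation, with a distinguished unknown $f$ and the following properties. The assignment $a_j=f(2^j)$ is a bijection from the solutions of $\mathcal S$ onto $\mathcal V(\mathcal C)$. In every solution, $f$ vanishes off the powers of two, and all sequences are bounded by $\sup|a|$.*

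*Proof.* Let $\sum_jc_{kj}a_j$ be the constraint printed at step $k$, or zero if none is printed. This list is primitive recursive. Put $t(k)=\sum_j|c_{kj}|$. Assign $(\varepsilon,J)=(\operatorname{sign}c_{kj},j)$ to $|c_{kj}|$ values of $\rho$, and $(0,0)$ to the remaining values. Then $\ell_k$ is a positive multiple of the $k$-th constraint. Apply Lemma 3.1 and write $g$ for $U_1$.

Apply Lemma 3.1 again, with the same $f$, to $\ell_k(a)=2^{-k}a_k$. Write $\tilde g$ and $\tilde\Pi$ for the resulting $U_1$ and $\Pi$. Let $\mathcal S$ consist of both sets of rules together with
$$g=0,\qquad N\tilde g(N)=f(N).$$

For $N=2^km$ with $m$ coprime to $\tilde\Pi$, the Euler relation reads $mf(N)=f(N)$. For all other $N$ it reads $f(N)=0$. So it says exactly that $f$ is supported on the powers of two. Given this, $g=0$ says exactly that $a\in\mathcal V(\mathcal C)$. Uniqueness and the bound come from Lemma 3.1(1). ∎

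### 3.2 From rules to differential equations

The equation $\partial_yV=\partial_x^\kappa V$ makes every $\kappa$-th derivative along the $x$-axis a derivative along the $y$-axis. We use it to select arithmetic progressions. Harmonic auxiliary functions force the data on both axes to be analytic, which excludes solutions that are flat at the origin.

**Lemma 3.3.** *Let $\mathcal S$ be a finite set of rules and Euler relations. One can compute a triangular matrix*
$$R=R_0(\partial_x,\partial_y)+xR_1+yR_2,\tag{2}$$
*where $R_0$ has constant coefficients and $R_1,R_2$ are constant matrices, with the following properties for $r=\operatorname{ord}R$.*

1. *Each sequence $F$ corresponds to a harmonic component $W_F$ of the solutions. The formula $F(n+1)=\partial_x^nW_F(0,0)$ maps $\operatorname{Sol}^r(R)$ injectively to the solutions of $\mathcal S$.*
2. *Every bounded solution of $\mathcal S$ comes from an entire solution of exponential type.*

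*Proof.* **Construction.** By splitting each rule according to the parity of $n$, we may assume that all moduli $\kappa_i$ are at least $2$.

For every sequence $F$, every occurring modulus $\kappa$ and $1\le b\le\kappa$, take unknown functions $W_F$, $V_{F,\kappa}$ and $H_{F,\kappa,b}$. For every Euler relation $N\tilde F=F$, take one more unknown $Z$. We impose
$$\Delta W_F=0,\qquad(\partial_y-\partial_x^\kappa)V_{F,\kappa}=0,\qquad\Delta H_{F,\kappa,b}=0,\qquad Z=xW_{\tilde F}.\tag{3}$$
On the axis $y=0$ we require
$$\partial_yW_F=0,\qquad V_{F,\kappa}=W_F,\qquad\partial_xZ=W_F,\tag{4}$$
with one copy of the last condition for each Euler relation. On the axis $x=0$ we require
$$\partial_xH_{F,\kappa,b}=0,\qquad\partial_x^{b-1}V_{F,\kappa}=H_{F,\kappa,b},\qquad\sum_i\lambda_iH_{F_i,\kappa_i,b_i}=0,\tag{5}$$
with one copy of the last condition for each rule (1).

Each condition "$\Phi=0$ on $y=0$" is written as an equation $yY-\Phi=0$ with a new unknown $Y$, and likewise on $x=0$. Every unknown now has exactly one equation. The system is triangular and of the form (2), with diagonal entries $\Delta$, $\partial_y-\partial_x^\kappa$, $1$, $x$ and $y$.

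**A uniqueness statement.** Let $\kappa\ge2$, and let $V$ be a $C^\kappa$ solution of $\partial_yV=\partial_x^\kappa V$ on an open disc centered at the origin. Suppose that $\partial_x^iV=0$ on $x=0$ for $i<\kappa$. We claim that $V=0$.

The function $V\mathbf 1_{x>0}$ is a distributional solution that vanishes on the left half disc. The characteristic lines are horizontal, so each one that meets the disc meets this half. Holmgren's theorem for convex sets [21, Theorem 8.6.8] states that under this condition vanishing propagates from the smaller convex open set to the larger one. Hence $V=0$ for $x>0$. The same argument applies for $x<0$.

**Proof of (1).** Take a $C^r$ solution. The functions $W_F$ and $H_{F,\kappa,b}$ are harmonic, hence analytic in the open disc. By (5), $V=V_{F,\kappa}$ has analytic Cauchy data on $x=0$. The Cauchy–Kovalevskaya theorem and the uniqueness statement show that $V$ is analytic near the origin.

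By (3) and (4),
$$\partial_x^{b-1}\partial_y^nV(0,0)=\partial_x^{\kappa n+b-1}V(0,0)=F(\kappa n+b).$$
Hence $\partial_y^nH_{F,\kappa,b}(0,0)=F(\kappa n+b)$, and the last condition in (5) gives the rules. Differentiating the last condition in (4) $n$ times at the origin gives $(n+1)\tilde F(n+1)=F(n+1)$.

Now suppose that all sequences vanish. Then each $W_F$ and $H_{F,\kappa,b}$ is harmonic with zero Cauchy data on a segment, so it is zero. The uniqueness statement gives $V_{F,\kappa}=0$, and (3) gives $Z=0$. The unknowns $Y$ vanish off the axes, and so everywhere by continuity. This proves injectivity.

**Proof of (2).** For a bounded solution of $\mathcal S$, put $E_F(z)=\sum_nF(n+1)z^n/n!$ and
$$W_F=\operatorname{Re}E_F(x+iy),\qquad V_{F,\kappa}=\sum_{j,n}F(\kappa n+j+1)\frac{x^jy^n}{j!\,n!},$$
$$H_{F,\kappa,b}=\sum_nF(\kappa n+b)\frac{\operatorname{Re}(y+ix)^n}{n!},\qquad Z=xW_{\tilde F}.$$
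These functions extend to entire functions of exponential type on $\mathbb C^2$, and they satisfy (3)–(5). The remaining unknowns are given by
$$Y(x,y)=\int_0^1(\partial_y\Phi)(x,sy)\,ds\tag{6}$$
and its analogue in $x$. They are also entire of exponential type. ∎

### 3.3 From a system to one equation

Write $\omega=1-x^2-y^2$, and let $G^{\rm t}$ denote the formal transpose of an operator $G$.

**Lemma 3.4.** *For a triangular $R\in D^{p\times p}$ one can compute $T\in D^{1\times p}$, $Q\in D^{p\times1}$, $0\ne L\in D$ and $\nu\in\mathbb N$ such that:*

1. *If $\xi\in\operatorname{Sol}^\infty(R)$, then $LT\xi=0$ and $QT\xi=\xi$.*
2. *If $u\in C^{2\nu}(\Omega)$ and $Lu=0$, then $RQu=0$ and $TQu=u$ as distributions in the open disc.*

*Proof.* By Theorem 2.1, the class of some row $T$ generates $D^{1\times p}/D^{1\times p}R$. This means that $QT+CR=\mathbb I$ for some $Q$ and $C$ over $D$. We find such an identity by exhaustive search.

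Let $G_1,\dots,G_{p+1}$ be the entries of $RQ$ together with $1-TQ$. They are not all zero, because $RQ=0$ would imply $Q=0$. Let $\nu$ be their maximal order, and put
$$L=\sum_iG_i^{\rm t}\,\omega^\nu\,G_i .$$
If $R\xi=0$, then $QT\xi=\xi$. Therefore $G_iT\xi=0$ for all $i$, which gives (1).

For $u\in C^{2\nu}(\Omega)$, all derivatives of $\omega^\nu G_iu$ of order less than $\nu$ vanish on $\partial\Omega$. Integration by parts gives
$$\int_\Omega u\,Lu=\sum_i\int_\Omega\omega^\nu(G_iu)^2 .$$
So $Lu=0$ implies $G_iu=0$ for all $i$, which gives (2). The same identity, applied to a polynomial with some $G_iu\ne0$, shows that $L\neq0$. ∎

### 3.4 The universality theorem

A *readout* is a map
$$\alpha(\xi)_j=\frac1\pi\int_\Omega\phi_j\cdot\xi,\qquad j\in\mathbb N,$$
where $(\phi_j)$ is a computable sequence of vectors of rational polynomials. The sequence $\alpha(\xi)$ can be computed from the moments of $\xi$.

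**Theorem 3.5** (Universality). *From a program that enumerates $\mathcal C$ one can compute triangular systems $R$ and $R'$, an integer $r$, and readouts $\alpha$ and $\alpha'$ such that:*

1. *$R$ has the form (2), and $\alpha$ maps $\operatorname{Sol}^r(R)$ injectively into $\mathcal V(\mathcal C)$. Every bounded element of $\mathcal V(\mathcal C)$ is the image of an entire solution of exponential type.*
2. *$\alpha'$ maps $\operatorname{Sol}^\infty(R')$ bijectively onto $\mathcal V_\infty(\mathcal C)$.*

*Apart from the form (2), the same holds with nonzero scalar operators in place of $R$ and $R'$.*

*Proof.* (1) Apply Lemma 3.3 to the set $\mathcal S$ of Lemma 3.2, and put
$$\alpha(\xi)_j=f(2^j)=\partial_x^{2^j-1}W_f(0,0).$$
It remains to see that $\alpha$ is a readout. For a harmonic $W\in C(\Omega)$ and $\mu,n\in\mathbb N$, integration in polar coordinates gives
$$\partial_x^nW(0,0)=\frac{q_{\mu,n}}\pi\int_\Omega W\,\omega^\mu\operatorname{Re}(x+iy)^n,\tag{7}$$
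with a computable positive rational $q_{\mu,n}$. We use this with $\mu=0$.

(2) Append two unknowns $V'$ and $H'$ to $R$, with the equations
$$\partial_y(1-y\partial_x)V'=0,\qquad\Delta H'=0.$$
Require $V'=W_f$ on $y=0$. Require $V'=H'$ and $\partial_xH'=0$ on $x=0$. Write these conditions as equations, as before. This gives a triangular $R'$, and we define $\alpha'$ by the same formula as $\alpha$.

Take a smooth solution. The function $(1-y\partial_x)V'$ is independent of $y$, so
$$V'-y\,\partial_xV'=W_f(x,0).\tag{8}$$
Differentiating in $y$ at $y=0$ gives $\partial_y^nV'=n\,\partial_x\partial_y^{n-1}V'$ there. Hence $\partial_y^nV'(0,0)=n!\,f(n+1)$. The conditions on $x=0$ now determine the harmonic expansion
$$H'=\sum_nf(n+1)\operatorname{Re}(y+ix)^n.\tag{9}$$
The numbers $f(n+1)$ are thus Fourier coefficients of the smooth function $H'|_{\partial\Omega}$. So $f(N)=O(N^{-M})$ for every $M$, which means that $a=\alpha'(\xi)$ lies in $\mathcal V_\infty(\mathcal C)$.

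If $a=0$, the unknowns of $R$ vanish by (1), and $H'=0$ by (9). For $y\ne0$, equation (8) is then a homogeneous ordinary differential equation in $x$ with $V'(0,y)=0$. Hence $V'=0$, and $\alpha'$ is injective.

Conversely, let $a\in\mathcal V_\infty(\mathcal C)$. It is bounded, so (1) provides the unknowns of $R$. Define $H'$ by (9), and put
$$V'=\sum_ny^nE_f^{(n)}(x).$$
The sequence $f$ decreases rapidly, and $|E_f^{(n)}(x)|\le e\sup_{N>n}|f(N)|$ for $|x|\le1$. Both series therefore converge in $C^\infty(\Omega)$. They satisfy (8) and the conditions on the axes, and formula (6) supplies the remaining unknowns in $C^\infty(\Omega)$.

*Scalar operators.* Apply Lemma 3.4 to $R$ and to $R'$, and replace $r$ by $\max(2\nu,\,r+\operatorname{ord}Q)$. The maps $u\mapsto\alpha(Qu)$ and $u\mapsto\alpha'(Qu)$ have the stated properties, since $T$ preserves smoothness and exponential type. They are readouts: use (7) with $\mu\ge\operatorname{ord}Q$ and integrate by parts. ∎

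## 4. Consequences for Gaussian Processes

### 4.1 No exact prior

**Theorem 4.1.** *There are a triangular system $R$ of the form (2) and an integer $r$ such that:*

1. *The entire solutions of exponential type form an infinite-dimensional space.*
2. *The only computable element of $\operatorname{Sol}^r(R)$ is zero.*
3. *The only exact prior with a computable covariance is zero.*

*There is also a nonzero scalar operator with these three properties.*

*Proof.* Take $A$ and $B$ from Theorem 2.2(1). The pairing $\langle j,n\rangle=2^j(2n+1)$ is a bijection from $\mathbb N^2$ onto the positive integers, and $\langle j,n\rangle>j$. Apply Theorem 3.5(1) to the constraints
$$a_{\langle j,n\rangle}=a_j\quad(j\in\mathbb N,\ n\in A),\qquad a_{\langle j,n\rangle}=0\quad(j\in\mathbb N,\ n\in B).$$

(1) The complement of $A\cup B$ is infinite, since otherwise $A$ would be decidable. For $n_0$ in this complement, set $a_0=1$ and define recursively
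$$a_{\langle j,n\rangle}=\mathbf 1_{A\cup\{n_0\}}(n)\,a_j .$$
These sequences are bounded and satisfy the constraints. Their entries $a_{\langle0,n\rangle}$ with $n\notin A\cup B$ show that they are linearly independent.

(2) Suppose that $\xi\ne0$ is a computable solution. Then $a=\alpha(\xi)$ is a computable sequence of reals, and $a_j\ne0$ for some fixed $j$. Given $n$, compute a rational number within $1/4$ of $a_{\langle j,n\rangle}/a_j$, and accept $n$ if it exceeds $1/2$. This algorithm always stops, accepts all of $A$ and rejects all of $B$. That contradicts the choice of $A$ and $B$.

(3) This follows from (2) and Lemma 2.3. ∎

### 4.2 No error bound

For a ghost prior, define
$$\tau_N=\min_{X\in\Omega^N}\tau(K_{X,2^{-N}}),\qquad N(n)=\min\{N:\ \tau_N-\tau(K_\infty)\le1/n\}.$$
By Proposition 2.4(2), $N(n)$ is finite. It is the number of optimally placed points needed to come within $1/n$ of the limit in trace norm. A larger noise level can only increase this number.

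**Theorem 4.2.** *There is a triangular system, and also a nonzero scalar operator, for which every implementable ghost prior satisfies one of the following.*

1. *It collapses, that is, $K_\infty=0$.*
2. *The real number $\tau(K_\infty)$ is not computable, and no computable function bounds $N(n)$.*

*For projective priors, the second case holds if the base kernel is a sufficiently smooth Matérn kernel, or the squared-exponential kernel $\exp(-|\mathbf x-\mathbf x'|^2/2l)$ with $l<1$.*

*Proof.* Take either operator $R$ of Theorem 4.1, with its integer $r$, and put
$$\tilde R=e^{-x^2-y^2}\,R\,e^{x^2+y^2}.$$
This operator again has entries in $D$. Multiplication by $e^{x^2+y^2}$ preserves computability of bounded functions, as one sees by truncating the exponential series. So parts (2) and (3) of Theorem 4.1 hold for $\tilde R$.

Suppose that $\tau(K_\infty)$ is computable. Fix a computable dense sequence of rational points and put $K_N=K_{X_N,2^{-N}}$. The matrices inverted in the conditioning formula are bounded below by $4^{-N}\mathbb I$. Hence the moments and the total variance of $K_N$ can be computed from $N$.

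Given a rational $\epsilon>0$, search for an $N$ with $\tau(K_N)-\tau(K_\infty)<\epsilon$. The search ends by Proposition 2.4(2). The positive operator $K_N-K_\infty$ on $L^2$ then has trace, and hence norm, less than $\epsilon$. So the moments of $K_N$ and $K_\infty$ differ by at most $\pi\epsilon$. Thus $K_\infty$ is computable, and Theorem 4.1(3) gives $K_\infty=0$.

Next, $(\tau_N)$ is a computable sequence, because $\tau_N$ is the minimum of a computable continuous function on $\Omega^N$ [22]. It decreases to $\tau(K_\infty)$. A computable bound on $N(n)$ would therefore make $\tau(K_\infty)$ computable. This proves the alternative.

For the last claim, let $\mathcal F$ be the $D$-module of functions $e^{-x^2-y^2}h$ with $h$ entire of exponential type. By Theorem 4.1(1), $\tilde R$ has nonzero solutions with entries in $\mathcal F$.

A shift of contour bounds the Fourier transform of any $v\in\mathcal F$ by
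$$|\hat v(\zeta)|\le Ce^{-|\zeta|^2/4+C|\zeta|}.$$
So $v$ lies in every Sobolev space, and $\int|\hat v|^2e^{l|\zeta|^2/2}\,d\zeta<\infty$ for $l<1$. Thus $\mathcal F$ lies in the Hilbert space of each of the stated kernels. Proposition 2.4(3) gives $K_\infty\ne0$. ∎

### 4.3 No smooth prior

Matérn priors reach all smooth solutions after one limit, but their paths have finite smoothness. We now show that this restriction cannot be removed.

**Theorem 4.3.**

1. *The set of nonzero $L\in D$ with $\operatorname{Sol}^\infty(L)\ne0$ is $\Sigma^1_1$-complete.*
2. *There is a nonzero $L\in D$ with $\operatorname{Sol}^\infty(L)\neq0$ such that no nonzero smooth solution has hyperarithmetic moments. The same holds for the covariance of every nonzero exact prior with smooth paths.*
3. *For this $L$, every implementable ghost prior with $C^\infty$ paths collapses. Every sufficiently smooth projective Matérn prior retains all smooth solutions in the support of its limit.*

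*The same statements hold for triangular systems.*

*Proof.* Let $\mathcal T$ be a primitive recursive tree. Fix a computable bijection $j=j(w,n)$ from pairs of a finite string $w$ and a number $n$ onto $\mathbb N$. Write $|w|$ for the length of $w$, and $wn$ for $w$ extended by $n$. For a sequence $a$, put
$$b(w,n)=2^{|w|\,j(w,n)}\,a_{j(w,n)} .$$
Let $\mathcal C$ consist of the constraints
$$b(w,n)=b(w,n+1)+b(wn,0)\quad\text{for all }w,n,\qquad b(w,n)=0\quad\text{for }w\notin\mathcal T.\tag{10}$$

*Every nonzero $a\in\mathcal V_\infty(\mathcal C)$ computes an infinite path.* For fixed $w$, the decay of $a$ implies $b(w,n)\to0$ as $n\to\infty$. Hence (10) gives
$$b(w,n)=\sum_{m\ge n}b(wm,0).$$
If $b(w,n)\ne0$, then $b(wm,0)\ne0$ for some $m$. We can find such an $m$ by approximating more and more of these numbers with increasing precision. Starting from one nonzero entry and repeating this step, we obtain an infinite chain of strings. They all lie in $\mathcal T$ by (10).

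*Every infinite path $z=(z_0,z_1,\dots)$ gives a nonzero element of $\mathcal V_\infty(\mathcal C)$.* Put $b(w,n)=1$ if $w=(z_0,\dots,z_{k-1})$ and $n\le z_k$ for some $k\ge0$. Put $b(w,n)=0$ otherwise. Then (10) holds. For each length $k$ there are finitely many nonzero entries, and they equal $a_j=2^{-kj}$. For every $M$ we therefore have $2^{Mj}|a_j|\le1$ for all but finitely many $j$.

By Theorem 3.5(2), we can thus compute from $\mathcal T$ an operator that has a nonzero smooth solution exactly when $\mathcal T$ has an infinite path. The moments of any such solution compute a path.

(1) Hardness follows from Theorem 2.2(2). For membership in $\Sigma^1_1$, note that a nonzero smooth solution exists exactly when there is a sequence of rational polynomials $u_n$ with
$$\|u_{n+1}-u_n\|_{C^n}\le2^{-n},\qquad\|Lu_n\|_\infty\to0,\qquad\liminf_n\|u_n\|_\infty>0 .$$
These conditions are arithmetical in the sequence.

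(2) Use the tree of Theorem 2.2(3). Lemma 2.3 gives the statement on priors.

(3) If the ghost prior has smooth paths, so does the exact prior $\xi_\infty$. By Proposition 2.4(2), the moments of $K_\infty$ are limits of a computable array, so they are hyperarithmetic. Part (2) gives $K_\infty=0$. The statement on Matérn priors is Proposition 2.4(3). ∎

### 4.4 Further properties

**Parametrizability is undecidable.** In [1], a system is called parametrizable over a function space if the image of its null space matrix is the whole solution space. The null space of a nonzero scalar operator over $D$ is zero. By Theorem 4.3(1), parametrizability over $C^\infty(\Omega)$ is therefore not even hyperarithmetic. Projectivity is a decidable sufficient condition, but no decidable condition is both necessary and sufficient.

**Singular coefficients are not essential.** The system of Theorem 4.1 degenerates on the axes. Add a periodic variable $t\in\mathbb R/\mathbb Z$, and replace the diagonal entries $x$ and $y$ by $\partial_t+x$ and $\partial_t+y$. Every diagonal entry then has a constant nonzero principal part.

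The $t$-independent solutions of the new system are the solutions of $R$, and the $t$-average of any solution solves $R$. By Theorem 4.1(3), an exact prior with a computable covariance has zero $t$-average. Its support therefore misses every nonzero $t$-independent solution.

**A small example.** Consider the three rules
$$f(2n+1)=f(3n+2),\qquad f(4n+2)=f(2n+1),\qquad f(4n+4)=f(2n+2).$$
They say that $f$ is invariant under the Collatz map $N\mapsto N/2$ for even $N$ and $N\mapsto(3N+1)/2$ for odd $N$. Lemma 3.3 turns them into an explicit $38\times38$ system of order four and of the form (2).

Its solution space is one-dimensional if and only if the Collatz conjecture holds. Indeed, if the conjecture holds, every invariant sequence is constant. If it fails, the indicator of the numbers that reach $1$ is a second bounded invariant sequence. This is a differential version of the criterion in [16].

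## 5. Discussion

For linear systems with polynomial coefficients, the results give the following picture. In each row the goal is an exact prior whose support contains all smooth solutions.

| Construction | Possible for all systems? |
|---|---|
| A computable kernel | No (Theorem 4.1) |
| One limit of computable kernels, finitely smooth paths | Yes (Proposition 2.4) |
| Ghost conditioning with a computable error bound | No (Theorem 4.2) |
| Finitely many nested limits, smooth paths | No (Theorem 4.3) |

Projective ghost tasking with a Matérn kernel realizes the second row. The squared-exponential kernel used in [1] does not, and neither does any other implementable kernel with smooth paths.

These results have three limitations.

First, our equations are constructed for the purpose. They do not contradict the experiments of [1], or convergence rates for problems with a known stability estimate. They show that a general error analysis needs some hypothesis of that kind.

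Second, the scalar reduction and Theorem 4.3 use regularity up to the boundary of the disc. This is the regularity of the usual GP priors on a closed domain. The argument for the triangular system of Theorem 4.1 takes place in the interior and works on any disc centered at the origin.

Third, we give no bound on the order of the scalar operators. We do not know whether Theorem 4.1 holds for a scalar equation of order two.

## 6. Conclusion

A single linear differential equation in two variables can impose any computably enumerable set of linear constraints. As a result, the algorithmic construction of exact Gaussian Process priors does not extend from constant to polynomial coefficients. Any method that covers all such systems needs a limiting step like the conditioning in ghost tasking. One such step suffices with finitely smooth kernels, although its convergence can be slower than every computable rate. For priors with smooth paths, no finite number of limiting steps suffices.
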